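# A Converse to Dynamic Programming for Worst-Case Guarantees of Stationary Goal-Reaching Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe reinforcement learning often solves a goal-reaching task by computing one scalar function of the state, reading a region from its superlevel set, and acting greedily. Under random dynamics, one might expect several critics, state-dependent multipliers or randomized actions to give stronger guarantees. We prove that, in the worst case over tasks, they do not. Consider any guarantee of the form "from every state where some policy attains an outcome law in $A$, produce a law in $B$", where $A$ is open, $B$ is closed, and failure is the worst outcome. If randomized stationary policies can give this guarantee on every finite acyclic Markov decision process, then so can the deterministic greedy policy of one scalar Bellman equation, whose nonlinear discount does not depend on the process. If deleting events from a trajectory never hurts, the guarantee extends to finite processes with cycles and adversarial disturbances. The general equation is obtained nonconstructively. We find it explicitly, together with the exact limit of stationary policies, for separate hazard constraints and for a joint chance constraint on any number of budgets.

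## 1. Introduction

A controller for a vehicle or a robot must reach its target, avoid unsafe states, and respect limits on time and resources. It is usually a stationary feedback law, and the same law must work from every state at which the task can be done.

For deterministic systems, Qin et al. (2024) identify the states from which the goal can be reached safely by a feasible reachable function (FR function). This function is a scalar, it satisfies a Bellman equation, and its positive set is the maximum feasible reachable region.

Random dynamics change the problem. With a deadline or a risk limit, the best action depends on the past, and a stationary policy can meet the requirement only after it is relaxed. There is no evident reason why the best relaxed guarantee should come from a scalar function. A stationary policy may be computed from the whole model, may compare entire outcome distributions, and may randomize, as optimal constrained policies often must (Altman, 1999).

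We therefore ask whether the scalar approach loses anything. Our contributions are as follows.

- **A converse to dynamic programming (Theorem 5.6).** Consider guarantees with open premises and closed conclusions in which failure is the worst outcome. Every such guarantee that randomized stationary policies can give on all finite acyclic tasks is certified by one FR function with a nonlinear discount. In particular, randomization does not improve it. For cost-like guarantees, cycles and disturbances cause no further loss.
- **An exact formula for the price of stationarity (Theorem 5.7).** For every bounded, continuous, monotone objective, the worst loss of stationary policies on finite acyclic tasks is exactly twice the distance from the objective to a monotonically rescaled scalar recursion.
- **Two exact limits (Theorems 6.1 and 6.2).** For tolerances in $(0,1)$, hazard probabilities below $\delta_j$ can always be turned into stationary guarantees $\varepsilon_j$ if and only if $\sum_j\delta_j/\varepsilon_j\le1$. For budgets that must hold jointly, we determine the smallest achievable failure probability and an FR function that attains it.

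## 2. Related Work

Earlier work either builds a Bellman equation for a given task or characterizes the objectives that can be optimized exactly.

**Constructive Methods** represent safe or reach-avoid regions by value functions (Hsu et al., 2021; Yu et al., 2022; Qin et al., 2024), recently also under random dynamics (Pan et al., 2026). Bellman's principle can fail under constraints (Haviv, 1996). With constraints on every subprocess, stationary policies can be suboptimal and are NP-hard to optimize (Gan & Mandal, 2026). Our nonlinear recursions are of the type studied by Kreps & Porteus (1978), and the fact that monotone recursions yield greedy policies is classical (Denardo, 1967). Iancu et al. (2015) study how well nested risk measures approximate static ones. Our contribution is the converse, that no other stationary method has a better worst-case guarantee.

**Characterization Methods** concern exact optimality. Bowling et al. (2023) derive Markov rewards from axioms on a preference order. Marthe et al. (2023) show that the continuous return functionals optimized exactly by distributional dynamic programming reduce to the mean and exponential utilities. Objectives with optimal memoryless strategies are characterized by Gimbert & Zielonka (2005), Kozachinskiy (2021) and Ohlmann (2023), and, for pure strategies in stochastic games, by Bouyer et al. (2023). Ohlmann's extraction of an ordered structure from positionality is the closest idea to ours. For randomized memoryless strategies, lifting from one player to two fails in general (Dantam & Mayr, 2026). We assume no preference order, and we allow randomization and an arbitrary gap between premise and conclusion.

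Several tools have earlier sources. Property (K3) below resembles path-independent average choice (Kalai & Megiddo, 1980; Ahn et al., 2018). Relations with nested sections are called biorders (Doignon et al., 1984). Our rescaling is in the spirit of Debreu & Koopmans (1982), and Appendix B.8 uses the idea of proportional division (Dubins & Spanier, 1961).

## 3. Preliminary

### 3.1. Problem formulation

Fix any set $\Sigma$ of labels. A label may record elapsed time, a cost vector, a reward or an event. Let $\Sigma^*$ be the set of finite words, and let $\varnothing$ be the empty word.

A **task** has a finite state space $\mathcal X$ with disjoint terminal sets $\mathrm X_{\rm goal}$ and $\mathrm X_{\rm bad}$. Every other state has a finite nonempty action set. An action draws a pair $(\ell,x')$ from a finitely supported distribution, where $\ell\in\Sigma\cup\{\varnothing\}$ and $x'$ is the next state. The task is **acyclic** if no state can be revisited. In a **task with disturbances**, the distribution also depends on a disturbance $d$, which an adversary chooses from a finite set after seeing the action. Tasks have no disturbances unless we say so.

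Policies and adversaries may randomize and use the whole history. A policy is **stationary** if its action distribution depends only on the current state.

The **outcome law** $\mu_x^\sigma$ of a policy $\sigma$ started at $x$ assigns to each word $w$ the probability of reaching $\mathrm X_{\rm goal}$ with label sequence $w$. The missing mass is **failure**, which means entering $\mathrm X_{\rm bad}$ or never terminating. Outcome laws lie in
$$\mathcal M=\{\mu\in\ell^1(\Sigma^*):\mu\ge0,\ \|\mu\|_1\le1\},$$
with the norm topology. We write $a\mu$ for the law obtained by prefixing the label $a$ to every word, and $\mathbf 1_\varnothing$ for the unit mass on $\varnothing$.

The pointwise order $\mu\ge\nu$ says that $\mu$ turns some failures of $\nu$ into successes. We write $\mu\succeq\nu$ if $\mu$ is obtained from $\nu$ by moving mass from words to their subsequences and then adding mass. Both relations are transitive and are preserved by mixtures and prefixing.

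## 4. Feasible Reachable Region

We distinguish what some policy can attain from what the stationary policy must deliver.

**Definition 4.1 (Specification).**

1) A specification is any family $(A_i,B_i)_{i\in I}$ of pairs of subsets of $\mathcal M$, where $A_i$ is open in $\mathcal M$, and $B_i$ is closed and upward closed for $\ge$.

2) It is **cost-like** if every $B_i$ is also upward closed for $\succeq$.

Upward closure for $\ge$ is what we mean by failure being the worst outcome. Neither set has to be convex. A typical pair is
$$A=\{\text{safe arrival by time } C \text{ has probability}>0.99\},$$
$$B=\{\text{safe arrival before time } 2C \text{ has probability}\ge0.8\}.$$

**Definition 4.2 (Regions and Achievability).**

1) The maximum feasible reachable region is $\mathrm X_i^*=\{x:\mu_x^\sigma\in A_i\text{ for some policy }\sigma\}$.

2) The region of a stationary policy $\pi$ is $\mathrm X_i^\pi=\{x:\mu_x^\pi\in B_i\}$. With disturbances, both memberships must hold against every adversary.

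3) The policy $\pi$ **covers** the task if $\mathrm X_i^*\subseteq\mathrm X_i^\pi$ for every $i$.

4) The specification is **achievable** if every acyclic task is covered by some randomized stationary policy.

Achievability places no restriction on how the policy is computed from the task.

## 5. Method and Theoretical Analysis

We first define general FR functions. We then extract an order on outcome laws from achievability and represent this order by a scalar. Finally, we recover a policy from the scalar.

### 5.1. Feasible Reachable Function

**Definition 5.1 (FR Rule and FR Function).** An FR rule consists of a number $e\in[0,1]$ and nondecreasing maps $\psi_a:[0,1]\to[0,1]$ for $a\in\Sigma$. Put $\psi_\varnothing(r)=r$. The FR function of a task is the least solution $F:\mathcal X\to[0,1]$ of
$$F(x)=\begin{cases}e,&x\in\mathrm X_{\rm goal},\\0,&x\in\mathrm X_{\rm bad},\\ \max_u\min_d\mathbb E[\psi_\ell(F(x'))\mid x,u,d],&\text{otherwise.}\end{cases}\tag{1}$$
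The minimum is omitted when there are no disturbances. An action attaining the maximum is **greedy**.

The least solution exists by the Knaster–Tarski theorem. On deterministic tasks with every step labelled, the rule $e=1$, $\psi_a(r)=\gamma r$ gives the positive part of the optimal FR function of Qin et al. (2024).

A **tree** is a finite expression formed by the following four operations. It has a law $\mu(t)$ and, given a rule, a value $V(t)$.

| Tree | Law | Value |
|---|---|---|
| goal $\top$ | $\mathbf 1_\varnothing$ | $e$ |
| failure $\bot$ | $0$ | $0$ |
| $at$ | $a\mu(t)$ | $\psi_a(V(t))$ |
| $\lambda t+(1-\lambda)t'$ | $\lambda\mu(t)+(1-\lambda)\mu(t')$ | $\lambda V(t)+(1-\lambda)V(t')$ |

Two trees with the same law may have different values.

**Definition 5.2 (Certificate).** A rule **certifies** a specification if there are thresholds $\theta_i$ such that, for every tree $t$ and every $i$,
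$$\mu(t)\in A_i\ \Longrightarrow\ V(t)\ge\theta_i\ \Longrightarrow\ \mu(t)\in B_i.\tag{2}$$

### 5.2. From Policies to a Scalar

In the next proposition, $(v,s)\in K$ means roughly that a stationary policy delivers no more than $v$ at some state where $s$ is attainable. For a bounded function $f$ on $\Sigma^*$, write $f(v)=\sum_wf(w)v(w)$.

**Proposition 5.3 (Guarantee Relation).** *For an achievable specification there is a closed convex set $K\subseteq\mathcal M\times\mathcal M$, with sections $K_s=\{v:(v,s)\in K\}$, such that:*

- **(K1)** *$(s,s)\in K$ for all $s$, and $(v,s)\in K$ implies $(av,as)\in K$.*
- **(K2)** *Each $K_s$ is upward closed in $\mathcal M$. If $v\in\mathcal M\setminus K_s$, then $f(v)<\inf_{K_s}f$ for some bounded $f\ge0$.*
- **(K3)** *If $v\in K_s$ and $v'\in K_{s'}$, then the segment $[v,v']$ meets $K_s\cap K_{s'}$.*
- **(K4)** *If $s\in A_i$, then $K_s\subseteq B_i$.*

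*For a cost-like specification, we can also require:*

- **(K5)** *$(\mathbf 1_\varnothing,s)\in K$ for all $s$, and $(v,s)\in K$ implies $(v,as)\in K$.*

*Proof.* See Appendix B.1.

A deterministic policy would select an endpoint of the segment in (K3). The next result shows that an endpoint is always available, even when $K$ comes from a randomized policy.

**Proposition 5.4 (Nested Sections).** *For all $s,s'\in\mathcal M$, either $K_s\subseteq K_{s'}$ or $K_{s'}\subseteq K_s$.*

*Proof.* See Appendix B.2.

It remains to number the sections so that chance acts on the numbers by ordinary expectation.

**Proposition 5.5 (Scalar Representation).** *There is an FR rule for which $V(t)\ge V(t')$ implies $(\mu(t),\mu(t'))\in K$. Under (K5), it can be chosen with $e=1$ and $\psi_a(r)\le r$ for all $a,r$.*

*Proof.* See Appendix B.3.

### 5.3. Completeness of FR Functions

In a task with cycles, a greedy policy can stay in the region forever without arriving. Algorithm 1 breaks ties to prevent this.

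> **Algorithm 1: Greedy Region Expansion**
>
> **Input:** the FR function $F$ of a rule with $e=1$ and $\psi_a(r)\le r$.
>
> 1. Let $\pi$ be any deterministic greedy policy. Let $\mathcal Y$ be the set of nonterminal states with $F>0$.
> 2. While some $x\in\mathcal Y$ has a greedy action $u$ that leaves $\mathcal Y$ with positive probability under every disturbance, set $\pi(x)=u$ and remove $x$ from $\mathcal Y$.

**Theorem 5.6 (Completeness).** *For every specification, the following are equivalent.*

*(a) Every acyclic task is covered by a randomized stationary policy.*

*(b) Every acyclic task is covered by a deterministic stationary policy.*

*(c) Some FR rule certifies the specification.*

*For a cost-like specification, the rule can be chosen with $e=1$ and $\psi_a(r)\le r$, and (a)–(c) are also equivalent to:*

*(d) Every task, with cycles and disturbances allowed, is covered by a deterministic stationary policy.*

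*The rule and thresholds do not depend on the task. Any deterministic greedy policy in case (b), and the output of Algorithm 1 in case (d), satisfies*
$$\mathrm X_i^*\subseteq\{x:F(x)\ge\theta_i\}\subseteq\mathrm X_i^\pi\qquad\text{for all }i.\tag{3}$$

*Proof.* See Appendix B.4.

The theorem also applies to numerical objectives. For $J:\mathcal M\to\mathbb R$, define
$$\Delta(J)=\sup_{\text{acyclic tasks}}\ \inf_{\pi\text{ stationary}}\ \max_x\Big[\sup_\sigma J(\mu_x^\sigma)-J(\mu_x^\pi)\Big].$$

**Theorem 5.7 (Price of Stationarity).** *Let $J$ be bounded, continuous and nondecreasing for $\ge$. Then $\Delta(J)$ is the same for randomized and deterministic stationary policies, and*
$$\Delta(J)=2\min_{\text{FR rules},\ \varphi}\ \sup_{\text{trees }t}\big|J(\mu(t))-\varphi(V(t))\big|,$$
*where $\varphi:[0,1]\to\mathbb R$ ranges over nondecreasing functions.*

*Proof.* See Appendix B.5.

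## 6. Applications

Theorem 5.6 reduces a lower bound against all stationary policies to a problem about monotone maps of an interval. We use it to answer two questions.

1. How much must separate risk limits be relaxed before one policy meets them on the whole maximum region?
2. How reliably can one policy meet a deadline and several resource budgets together?

Both specifications below are cost-like. Hence each positive result holds with cycles and disturbances. Each negative result already holds on a finite acyclic task, against all randomized stationary policies.

### 6.1. Separate Hazard Constraints

Let $\Sigma=\{1,\dots,m\}$, where label $j$ records an encounter with hazard $j$. Let $P_j(\mu)$ be the probability of failing or encountering hazard $j$ at least once.

**Theorem 6.1 (Hazard Limit).** *Let $\delta_j,\varepsilon_j\in(0,1)$. The pair*
$$A=\{P_j<\delta_j\ \forall j\},\qquad B=\{P_j\le\varepsilon_j\ \forall j\}$$
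*is achievable if and only if $\sum_j\delta_j/\varepsilon_j\le1$. In that case it is certified by $e=1$ and*
$$\psi_j(r)=\min\{r,1-y_j\},\qquad y_j=\frac{1/\varepsilon_j}{\sum_k1/\varepsilon_k}.$$

*Proof.* See Appendix B.6.

Thus a common relaxation factor for $m$ risk limits must be at least $m$, provided the relaxed limits stay below one.

### 6.2. Joint Deadline and Resource Constraints

Let $\Sigma=\mathbb R_{\ge0}^m$, and let $Z$ be the sum of the labels of a run. Set every $Z_j=\infty$ on failure. Normalize the relaxed budgets to one, and let $\beta_j$ be the original budgets. For $\gamma>0$ put $[b]_\gamma=(\gamma^b-1)/(\gamma-1)$, with $[b]_1=b$.

**Theorem 6.2 (Budget Limit).** *Let $\beta_j>0$, $\beta=\sum_j\beta_j<1$, and $\delta,\varepsilon\in(0,1)$. The pair*
$$A=\{\Pr(Z_j\le\beta_j\ \forall j)>1-\delta\},\qquad B=\{\Pr(Z_j<1\ \forall j)\ge1-\varepsilon\}$$
*is achievable if and only if*
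$$\varepsilon\ge\varepsilon^*(\delta,\beta):=\min_{\gamma>0}\big\{\gamma^\beta\delta+[\beta]_\gamma\big\}.\tag{4}$$
*In that case, with a minimizing $\gamma$ and $|z|=\sum_jz_j$, it is certified by $e=1$ and*
$$\psi_z(r)=\max\big\{0,\ 1-\gamma^{|z|}(1-r)-[\,|z|\,]_\gamma\big\}.\tag{5}$$

*Proof.* See Appendices B.7 and B.8.

For example, $\varepsilon^*(\delta,\tfrac12)=2\sqrt\delta-\delta$. If each of $m$ budgets is multiplied by $2m$, then attainable reliability above $99\%$ guarantees stationary reliability $81\%$, and no more.

For $\gamma\le1$ we have $[\beta]_\gamma\ge\beta$. Hence, whenever $\varepsilon^*<\beta$, the optimal rule (5) has $\gamma>1$.

Ordinary discounting cannot replace (5). For integers $1<C<D$, let one action arrive in exactly $C$ steps. Let another arrive in $D$ steps with probability $(C-1)/(D-1)$, and in one step otherwise. The mean times are equal, so $\mathbb E[\gamma^T]$ prefers the second action for every $\gamma\in(0,1)$. Its greedy policy violates $T<D$ with probability $(C-1)/(D-1)$, although $T\le C$ can be ensured. In contrast, (4) tends to zero with $\delta$.

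## 7. Conclusion

For the specifications of Definition 4.1, scalar FR functions give every guarantee that stationary policies can give on all finite acyclic tasks. For cost-like specifications, the same holds with cycles and disturbances. Designing the best such guarantee amounts to choosing the maps $\psi_a$, and we have solved this design problem for hazard limits and joint budgets.

The results concern the worst case over tasks. Randomization and additional critics may still help on a particular task. The general rule is obtained by compactness and is not claimed to be continuous or computable, and we give no size bound for the counterexample tasks. Controllers with memory and learning from samples are not treated.

## A. Specifications and Certificates

### A.1. Thresholds

A rule certifies a specification if and only if, for all trees $t,t'$ and all $i$,
$$V(t)\ge V(t')\ \text{ and }\ \mu(t')\in A_i\quad\Longrightarrow\quad\mu(t)\in B_i.\tag{6}$$

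Clearly (2) implies (6). Conversely, put $\theta_i=\inf\{V(t'):\mu(t')\in A_i\}$, or $\theta_i=2$ if there is no such tree. Then (6) gives (2), except possibly when $V(t)=\theta_i$ and the infimum is not attained. In that case choose $t'$ with $V(t')>\theta_i$. For $0<\eta<1$, the tree $(1-\eta)t+\eta t'$ has value above $\theta_i$, so its law lies in $B_i$. Let $\eta\to0$ and use that $B_i$ is closed.

### A.2. Upward Closure Cannot Be Dropped

Let $A$ require a success probability in $(1/3,2/3)$, and let $B$ require one in $[1/6,5/6]$. Deterministic policies fail on a single choice between goal and failure.

On any acyclic task, however, a randomized stationary policy can attain at every state the midpoint of the least and greatest success probabilities. This follows by backward induction. An action attaining the greatest probability has its own midpoint at or above the target, and an action attaining the least has it at or below. The resulting policy covers the task.

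## B. Proof

### B.1. Guarantee Relation

**One policy for all tasks.** Consider all finite expressions built from $\top$, $\bot$, $ax$, $\lambda x+(1-\lambda)y$ and $x\vee y$. Regard each expression as a state.

- The state $\top$ is the goal, and $\bot$ is bad.
- The state $ax$ moves to $x$ with label $a$.
- The state $\lambda x+(1-\lambda)y$ makes an unlabelled random move to $x$ or $y$.
- The state $x\vee y$ offers two unlabelled actions, leading to $x$ and to $y$.

A stationary policy on this system is a point of a product of intervals $[0,1]$, one for each choice expression. This space is compact. For each $x\in\mathrm X_i^*$, the condition $\mu_x^\pi\in B_i$ is closed in $\pi$. Any finite collection of these conditions involves finitely many subexpressions, which form an acyclic task, so achievability satisfies the collection. By compactness, one policy $\pi$ satisfies all the conditions.

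**The relation.** Let $K^0$ consist of the pairs $(v,s)\in\mathcal M^2$ such that, for some expression $x$ and policy $\sigma$,
$$v\ge\mu_x^\pi,\qquad s=\mu_x^\sigma.$$
In the cost-like case, use $\succeq$ in place of $\ge$. Let $K$ be the closure of $K^0$.

The expressions $\lambda x+(1-\lambda)y$ show that $K^0$ is convex. The expressions $ax$ show that it is preserved by prefixing. Expressions without choices give $(s,s)$ for every finitely supported $s$, and these laws are dense. Hence $K$ is convex and satisfies (K1).

Suppose that $x$ and $y$ witness $(v,s)\in K^0$ and $(v',s')\in K^0$. Let $\lambda$ be the probability with which $\pi$ selects $x$ at $x\vee y$. Both $s$ and $s'$ are attainable there, so $\lambda v+(1-\lambda)v'$ is paired in $K^0$ with both. For limits of pairs, pass to a convergent subsequence of the $\lambda$'s. This proves (K3).

Property (K4) holds for $K^0$ by the choice of $\pi$. It passes to $K$ because $A_i$ is open and $B_i$ is closed. Property (K5) follows from $\mathbf 1_\varnothing\succeq\mu\succeq a\mu$.

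**Separation.** We use the following fact. If $v_n,v\in\mathcal M$ and $\|(v_n-v)^+\|_1\to0$, then there are $v_n'\in\mathcal M$ with $v_n'\ge v_n$ and $v_n'\to v$. To obtain $v_n'$, take $\max(v_n,v)$ and remove any mass in excess of one from its part above $v_n$. The removed mass tends to zero.

Since $K^0$ is upward closed in its first coordinate, this fact shows that $K$ is too. It then shows that every point of $\mathcal M$ in the closure of $K_s+\ell^1_+$ belongs to $K_s$. By Hahn–Banach, any $v\in\mathcal M\setminus K_s$ is strictly separated from $K_s+\ell^1_+$ by a bounded $f$. Since $f$ is bounded below on this set, $f\ge0$. This proves (K2). ∎

### B.2. Nested Sections

Put $h(f,s)=\inf_{v\in K_s}f(v)$. This function is concave and 1-Lipschitz in $f$. It is convex in $s$ because $K$ is convex. Applying (K3) to near-minimizers gives
$$\max\{h(f,s),h(f,s')\}=\inf_{K_s\cap K_{s'}}f.\tag{7}$$
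Thus this maximum is also concave in $f$. We show that sections which are not nested would give it a convex corner.

**Setting up a crossing.** Suppose $v\in K_s\setminus K_{s'}$ and $v'\in K_{s'}\setminus K_s$. Mixing with $(0,0)\in K$ and using upward closure gives $K_{s'}\subseteq K_{\rho s'}$ for $0\le\rho\le1$. Since $K$ is closed, we can choose $0<\rho_0<\rho_1<1$ with $v\notin K_{\rho_0s'}$.

By (K2), there are bounded $f_0,f_1\ge0$ with
$$f_0(v')<h(f_0,s),\qquad f_1(v)<h(f_1,\rho_0s').$$
Adding a small constant, we may assume $f_0,f_1\ge c>0$. For $\tau\in[0,1]$, define
$$f_\tau=(1-\tau)f_0+\tau f_1,\qquad P(\tau)=h(f_\tau,s),\qquad Q(\tau,\rho)=h(f_\tau,\rho s').$$
Then
$$Q(0,\rho_1)<P(0),\qquad Q(1,\rho_0)>P(1).\tag{8}$$

The closed set $K_{\rho_0s'}$ does not contain $0$, since it would otherwise contain $v$. Hence $Q(\tau,\rho_0)\ge\kappa$ for some $\kappa>0$ and all $\tau$. The function $Q(\tau,\cdot)$ is convex on $[0,1]$ and vanishes at zero. It is therefore continuous on $[\rho_0,\rho_1]$, with all difference quotients there at least $\kappa$.

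**Finding a corner.** Let $R(\tau)$ be the unique minimizer of $|Q(\tau,\rho)-P(\tau)|$ over $\rho\in[\rho_0,\rho_1]$. If $R(\tau)<R(\tau')$, then
$$Q(\tau,R(\tau))\ge P(\tau),\qquad Q(\tau',R(\tau'))\le P(\tau').$$
It follows that $\kappa(R(\tau')-R(\tau))\le2\|f_1-f_0\|_\infty|\tau'-\tau|$. So $R$ is Lipschitz.

By (8), $R(0)=\rho_1$ and $R(1)=\rho_0$. Hence there is $\tau\in(0,1)$ at which $P$ and $R$ are differentiable and $R'(\tau)<0$. The number $\rho=R(\tau)$ is interior to $[\rho_0,\rho_1]$, so $Q(\tau',R(\tau'))=P(\tau')$ for all $\tau'$ near $\tau$.

By (7), the function $G=\max\{P,Q(\cdot,\rho)\}$ is concave. It lies above $P$ and touches it at $\tau$. A supporting line of $G$ at $\tau$ must therefore be the tangent of $P$. This gives
$$Q(\tau+\eta,\rho)\le G(\tau+\eta)\le P(\tau+\eta)+o(\eta).$$
For small $\eta>0$, however,
$$Q(\tau+\eta,\rho)-P(\tau+\eta)\ge\kappa\big(\rho-R(\tau+\eta)\big)=\kappa|R'(\tau)|\eta+o(\eta).$$
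This is a contradiction. ∎

### B.3. Scalar Representation

**Step 1: levels.** A *level* $k$ is a pair $(U_k,W_k)$ of nonempty subsets of $\mathcal M$ with
$$U_k=\bigcap_{s\in W_k}K_s,\qquad W_k=\{s:U_k\subseteq K_s\}.$$
Both sets are closed and convex, and $U_k\times W_k\subseteq K$.

A nonempty set $W$ *generates* a level if $U=\bigcap_{s\in W}K_s$ is nonempty. This level is $(U,\{s:U\subseteq K_s\})$. In particular, every nonempty rectangle in $K$ lies in the level generated by its second factor.

By Proposition 5.4, the sections form a chain under inclusion, and so do their intersections. Order the levels by $k<k'$ if $U_k\supsetneq U_{k'}$, or equivalently $W_k\subsetneq W_{k'}$. Since $K_0=\mathcal M$, the set $\{0\}$ generates the least level. If this is the only level, then $K=\mathcal M^2$ and any rule works. Assume there are at least two.

For $\|f\|_\infty\le1$, put
$$\underline f(k)=\inf_{U_k}f,\qquad\overline f(k)=\sup_{W_k}f.$$
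These functions are nondecreasing in $k$ and take values in $[-1,1]$.

**Step 2: a scale.** We construct a strictly increasing map $\omega$ from levels to $[0,1]$ such that every $\underline f$ is convex, and every $\overline f$ is concave, as a function of $\omega$. The least level will have scale $0$, and the greatest, if there is one, scale $1$.

Take $k_0<k_1<k_2$. For $\lambda\in[0,1]$, put
$$U^\lambda=(1-\lambda)U_{k_0}+\lambda U_{k_2},\qquad W^\lambda=(1-\lambda)W_{k_0}+\lambda W_{k_2}.$$
By convexity of $K$, the rectangle $U^\lambda\times W^\lambda$ lies in some level. Comparing that level with $k_1$ gives $U^\lambda\subseteq U_{k_1}$ or $W^\lambda\subseteq W_{k_1}$. Each condition is closed in $\lambda$. The first fails at $0$, and the second fails at $1$. By connectedness, both hold for some $\lambda\in(0,1)$. For this $\lambda$ and every $f$,
$$\underline f(k_1)\le(1-\lambda)\underline f(k_0)+\lambda\underline f(k_2),\qquad
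\overline f(k_1)\ge(1-\lambda)\overline f(k_0)+\lambda\overline f(k_2).\tag{9}$$

On a finite chain of at least two levels, choose the successive gaps of $\omega$ so that each consecutive triple satisfies $\omega(k_1)=(1-\lambda)\omega(k_0)+\lambda\omega(k_2)$ with its own $\lambda$. Normalize the endpoints to $0$ and $1$. By (9), this gives the required convexity and concavity on the chain.

These finite scales keep distinct levels apart. Fix $k<k'$. By Hahn–Banach, there are $f,g$ of norm at most one with
$$p=\underline f(k')-\underline f(k)>0,\qquad q=\overline g(k')-\overline g(k)>0.$$
On any finite chain containing both levels, let $\Delta=\omega(k')-\omega(k)$. Convexity gives $(1-\omega(k'))p/\Delta\le2$, and concavity gives $\omega(k)q/\Delta\le2$. Therefore
$$\omega(k')-\omega(k)\ge(1+2/p+2/q)^{-1}.\tag{10}$$

The endpoint conditions, the bounds (10), and the three-point convexity and concavity inequalities with denominators cleared are closed conditions on $\omega\in[0,1]^{\text{levels}}$. Every finite collection of them can be satisfied. Compactness gives the required $\omega$.

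**Step 3: averaging levels.** For $r\in[0,1]$, define the following sets of finite convex combinations:
$$U(r)=\Big\{\sum_j\lambda_jv_j:\ v_j\in U_{k_j},\ \sum_j\lambda_j\omega(k_j)\ge r\Big\},$$
$$W(r)=\Big\{\sum_j\lambda_js_j:\ s_j\in W_{k_j},\ \sum_j\lambda_j\omega(k_j)\le r\Big\}.$$
We claim that
$$U(r)\times W(r)\subseteq K.\tag{11}$$

Take $v\in U(r)$ and $s\in W(r)$, and consider the finite chain of levels used to represent them. The number $r$ lies between its smallest and largest scales. Write $r=(1-\lambda)\omega(k)+\lambda\omega(k')$ for equal or adjacent levels $k,k'$ of this chain.

Interpolate $\underline f$ and $\overline f$ linearly along the chain. Jensen's inequality and monotonicity give, for every $f$,
$$f(v)\ge(1-\lambda)\underline f(k)+\lambda\underline f(k'),\qquad f(s)\le(1-\lambda)\overline f(k)+\lambda\overline f(k').$$
By Hahn–Banach, $v$ lies in the closure of $(1-\lambda)U_k+\lambda U_{k'}$, and $s$ lies in the closure of $(1-\lambda)W_k+\lambda W_{k'}$. The product of these closures lies in $K$, which proves (11).

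**Step 4: the rule.** Let $e$ be the scale of a level containing $(\mathbf 1_\varnothing,\mathbf 1_\varnothing)$. The set $W(r)$ contains $0$ and grows with $r$. Let $\psi_a(r)$ be the scale of the level generated by $aW(r)$, or $1$ if it generates none. Then $\psi_a$ is nondecreasing.

We show by induction that every tree satisfies
$$\mu(t)\in U(V(t))\cap W(V(t)).\tag{12}$$
This holds for $\top$ and $\bot$, and it is preserved by mixtures. Suppose it holds for $t$, and put $r=V(t)$. By (11) and (K1), $aU(r)\times aW(r)$ is a nonempty rectangle in $K$. It lies in the level generated by $aW(r)$, whose scale is $\psi_a(r)$. This proves (12) for $at$.

If $V(t)\ge V(t')$, then $\mu(t)\in U(V(t'))$ and $\mu(t')\in W(V(t'))$. Now (11) gives the first assertion.

Under (K5), the set $\mathcal M$ generates the greatest level, and this level contains $(\mathbf 1_\varnothing,\mathbf 1_\varnothing)$. So we may take $e=1$. Also $aW_k\subseteq W_k$, and hence $aW(r)\subseteq W(r)$. The induction for (12) therefore remains valid when $\psi_a(r)$ is replaced by $\min\{r,\psi_a(r)\}$. ∎

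### B.4. Completeness

The implications (d)⇒(b)⇒(a) are immediate. Given (a), Proposition 5.5 and (K4) give (6), and hence (c). In the cost-like case they give a rule with $e=1$ and $\psi_a(r)\le r$. It remains to prove (3).

**First inclusion.** Let $\sigma$ witness $x\in\mathrm X_i^*$. Let the adversary, if present, always choose a minimizing disturbance in (1). Unroll the process for $n$ steps and declare unfinished runs failed. This gives a tree $t_n$, and induction on $n$ gives $V(t_n)\le F(x)$.

The laws $\mu(t_n)$ converge to the outcome law, which lies in the open set $A_i$. For large $n$, (2) therefore gives $F(x)\ge V(t_n)\ge\theta_i$.

**Second inclusion, acyclic tasks.** The complete unrolling of a greedy policy from $x$ has value $F(x)$. Apply (2). This proves (c)⇒(b).

**Second inclusion, general tasks.** Assume $e=1$ and $\psi_a(r)\le r$. We first show that Algorithm 1 empties $\mathcal Y$.

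Suppose it stops with $\mathcal Y\ne\emptyset$, and put $r=\max_{\mathcal Y}F>0$. Obtain $F'$ by lowering $F$ by a small $\eta>0$ at those states of $\mathcal Y$ where $F=r$. Then $F'\le r-\eta$ on $\mathcal Y$.

At a lowered state, every greedy action has a disturbance that keeps the next state in $\mathcal Y$. Since $\psi_a(r')\le r'$, its value under $F'$ is at most $r-\eta$. For small $\eta$, the same bound holds for every nongreedy action. At all other states, monotonicity shows that the right side of (1), evaluated at $F'$, is at most $F=F'$. Thus the right side is at most $F'$ everywhere. By Knaster–Tarski, the least solution satisfies $F\le F'$, a contradiction.

Let $\mathcal Z$ consist of the terminal states and the states with $F=0$. By the removal order, $\pi$ reaches $\mathcal Z$ within $|\mathcal X|$ steps with probability bounded away from zero, uniformly over states and adversaries. Hence it reaches $\mathcal Z$ almost surely.

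Fix an adversary and a state with $F(x)\ge\theta_i$. Unroll $\pi$ until it reaches $\mathcal Z$ or has made $n$ steps. At each stopping state $y$, attach the tree $F(y)\top+(1-F(y))\bot$. By induction, the resulting tree has value at least $F(x)$, so its law lies in $B_i$. As $n\to\infty$, these laws converge to a law that is pointwise at most the outcome law of $\pi$. Since $B_i$ is closed and upward closed, it contains that outcome law. This proves (3) and (d). ∎

### B.5. Price of Stationarity

On each acyclic task, the infimum over stationary policies is attained, by continuity and compactness. Hence $\Delta(J)\le\varepsilon$ if and only if the family
$$A_c=\{J>c\},\qquad B_c=\{J\ge c-\varepsilon\},\qquad c\in\mathbb R,$$
is achievable. By Theorem 5.6, this condition is unchanged if policies must be deterministic. By (6), it is equivalent to the existence of a rule with
$$V(t)\ge V(t')\ \Longrightarrow\ J(\mu(t))\ge J(\mu(t'))-\varepsilon.\tag{13}$$

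Given (13), put $\varphi(r)=\sup\{J(\mu(t')):V(t')\le r\}-\varepsilon/2$. The supremum includes $t'=\bot$, so $\varphi$ is finite and nondecreasing. It satisfies $|J(\mu(t))-\varphi(V(t))|\le\varepsilon/2$ for every tree. Conversely, this bound for any nondecreasing $\varphi$ implies (13). Taking $\varepsilon=\Delta(J)$ shows that the minimum is attained. ∎

### B.6. Hazard Limit

From now on we use the **loss** $Y=1-V$ and the threshold $c=1-\theta$. When $e=1$, the goal has loss $0$ and failure has loss $1$. Label $a$ acts on the loss by $\chi_a(y)=1-\psi_a(1-y)$.

**Sufficiency.** The stated rule has $\chi_j(y)=\max\{y,y_j\}$ and $\sum_jy_j=1$. Prefixing $j$ sets $P_j$ to one and leaves the other $P_k$ unchanged. Induction on trees therefore gives
$$y_jP_j\le Y\le\sum_ky_kP_k\qquad\text{for every }j.$$
Take $c=(\sum_k1/\varepsilon_k)^{-1}$, so that $y_j=c/\varepsilon_j$. A tree with law in $A$ has $Y\le c\sum_j\delta_j/\varepsilon_j\le c$. A tree with $Y\le c$ has $P_j\le\varepsilon_j$ for every $j$.

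**Necessity.** By Theorem 5.6, take a certificate with $e=1$, and now put $y_j=\chi_j(0)$. Since $\mu(\top)\in A$, we have $c\ge0$. For $\varepsilon_j<p\le1$, the tree $p(j\top)+(1-p)\top$ has law outside $B$, so $py_j>c$. Thus $y_j>0$ and $y_j\ge c/\varepsilon_j$.

Suppose $0<p_j<\delta_j$ and $\sum_jp_j\le1$. The tree that emits $j$ with probability $p_j$, emits nothing otherwise, and then succeeds has law in $A$. Hence $0<\sum_jp_jy_j\le c$, which gives $\sum_jp_j/\varepsilon_j\le1$.

If $\sum_j\delta_j>1$, we could choose $\sum_jp_j=1$, which is impossible because every $\varepsilon_j<1$. So we may let $p_j\uparrow\delta_j$ for all $j$. ∎

### B.7. A Lemma for One Label

The expression minimized in (4) tends to $1$ as $\gamma\to0$, is below $1$ for small $\gamma$, and tends to infinity as $\gamma\to\infty$. So the minimum exists and is below $1$. Locally in $\beta$, the minimization can be restricted to a compact interval $[0,\gamma_{\max}]$, on which the expression is jointly continuous. Thus $\varepsilon^*$ is continuous in $\beta\in(0,1)$.

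**Lemma B.1.** *Consider trees with one label, which acts on the loss by a nondecreasing map $\chi:[0,1]\to[0,1]$ with $\chi(y)\ge y$. Let $T$ count the labels, with $T=\infty$ on failure. Let $1\le C<D$ be integers and $\delta\in(0,1)$. If every tree with $\Pr(T>C)<\delta$ has loss at most $c$, then*
$$c\ge\chi^D(0)\,\varepsilon^*(\delta,C/D).$$

*Proof.* We may assume $c<1$ and $\chi(0)>0$, since the claim is otherwise immediate.

**An affine comparison.** Call $(p,y)$ *$k$-realizable* if some tree has $\Pr(T>k)\le p$ and loss at least $y$. These pairs form a convex set. For $y\in[0,1]$, the pair $(y,y)$ is $0$-realizable, and if $(p,y)$ is $k$-realizable then $(p,\chi(y))$ is $(k+1)$-realizable.

For $p\in[0,1]$, let $H(p)$ be the supremum of the $y$ for which $(p,y)$ is $C$-realizable. This function is concave, with $H(0)>0$ and $H(1)=1$. By continuity at $\delta$, we have $H(\delta)\le c$. Take a supporting line $N(p)=gp+b\ge H(p)$ at $\delta$. Then $b>0$ and $N(1)\ge1>N(\delta)$. So $g>0$, and $N(y)>y$ on $[0,1)$.

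Put $\gamma=g^{1/C}$, abbreviate $[\tau]=[\tau]_\gamma$, and let $\kappa=b/[C]$. The maps
$$N_\tau(y)=\gamma^\tau y+\kappa[\tau],\qquad\tau\in\mathbb R,$$
satisfy $N_\tau\circ N_{\tau'}=N_{\tau+\tau'}$ and $N_C=N$. The orbit $N_\tau(0)=\kappa[\tau]$ is strictly increasing. It covers $[0,1)$, because $N$ has no fixed point there.

It suffices to prove $\chi^D(0)\le\kappa[D]$. Indeed, since $\chi^D(0)\le1$, we then have
$$c\ge\gamma^C\delta+\kappa[C]\ge\chi^D(0)\Big(\gamma^C\delta+\frac{[C]}{[D]}\Big)\ge\chi^D(0)\,\varepsilon^*(\delta,C/D).$$
The last step uses $\gamma^D$ as the parameter in (4).

**Comparing the orbits.** Suppose instead that $\kappa[D]<\eta<\chi^D(0)$. Put $y_j=\min\{\chi^j(0),\eta\}$. This sequence is nondecreasing in $[0,1)$ and satisfies $y_{j+1}\le\chi(y_j)$. Write $y_j=\kappa[\tau_j]$, so that $\tau_0=0$ and $\tau_D>D$.

Among the index intervals in $[0,D]$ of length at least $C$, choose one on which the average increment $\rho$ of $\tau_j$ is greatest. Then $\rho>1$. Renumber this interval as $0,\dots,n$, and put $S_j=\tau_j-\tau_0-\rho j$. By maximality,
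$$S_0=S_n=0,\qquad S_j\ge0\quad\text{for }j\le n-C.$$

Call $y\in[0,1)$ *$k$-good* if $(N_{-\rho k}(y),y)$ is $k$-realizable. We use three facts.

1. Every point is $0$-good, and the $k$-good points form an interval. The latter holds because $N_{-\rho k}$ is affine.
2. If $y_i$ is $k$-good, $i\le j$ and $S_i\le S_j$, then $y_j$ is $(k+j-i)$-good. To see this, prefix $j-i$ labels and note that $\tau_j-\rho(k+j-i)\ge\tau_i-\rho k$.
3. No point is $C$-good. Otherwise $y\le N_C(N_{-\rho C}(y))=N_{(1-\rho)C}(y)<y$.

Facts 2 and 3 give $S_C<0$, so $n>C$. Let $i$ be the first index with $S_i<0$, and let $j$ minimize $S$. Then $n-C<i\le j<n$. For every $k<i$, the point $y_k$ is $k$-good.

We claim that $y_j$ is also $k$-good for every $k<i$. This holds for $k=0$. Suppose it holds for $k$, with $k+1<i$. Then $y_{j+1}$ is $(k+1)$-good by fact 2, and so is $y_{k+1}$. The point $y_j$ lies between them, which proves the claim.

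Take $k=i-(n-C)$, so that $0<k<i$. The point $y_i$ lies between $y_k$ and $y_j$ and is therefore $k$-good. Since $S_i<S_n$, fact 2 shows that $y_n$ is $C$-good. This contradicts fact 3. ∎

### B.8. Budget Limit

**Sufficiency.** Fix a minimizing $\gamma$, and put $N_b(y)=\gamma^by+[b]_\gamma$. We have $N_b\circ N_{b'}=N_{b+b'}$, and $N_b(y)\ge y$ for $b\ge0$ and $y\in[0,1]$. Rule (5) acts on the loss by the concave nondecreasing map $\chi_z(y)=\min\{1,N_{|z|}(y)\}$.

Let $\xi=\min\{1,[\,|Z|\,]_\gamma\}$ on success, and let $\xi=1$ on failure. Every tree satisfies
$$\mathbb E\xi\le Y\le N_b\big(\Pr(|Z|>b)\big)\qquad\text{for all }b\ge0.\tag{14}$$
Both bounds hold at $\top$ and $\bot$ and are preserved by mixtures. Prefixing $z$ replaces $\xi$ by $\chi_z(\xi)$, so Jensen's inequality preserves the left bound. For the right bound, use the induction hypothesis at $b-|z|$ if $|z|\le b$. If $|z|>b$, the right side is $N_b(1)\ge1$.

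By (14), a tree with law in $A$ has $Y\le N_\beta(\delta)=\varepsilon^*$. Since $[1]_\gamma=1$, a tree with $Y\le\varepsilon^*$ has $\Pr(|Z|\ge1)\le\varepsilon^*\le\varepsilon$. Its law therefore lies in $B$.

**Necessity.** By Theorem 5.6, take a certificate with $e=1$ and $\chi_z(y)\ge y$. Fix positive integers $C,D$ with $C<\beta D$, and let $M$ be a large integer. Call the label that spends $1/M$ of resource $j$, and nothing else, *letter $j$*. Write $\chi_j$ for its action on the loss, and put
$$y^*=\min_j\chi_j^M(0).$$

Consider the tree that emits $M$ copies of a minimizing letter with probability $p>\varepsilon$, emits nothing otherwise, and then succeeds. Its law is outside $B$, so $py^*>c\ge0$. Hence
$$y^*>0,\qquad c\le\varepsilon y^*.\tag{15}$$

Let $\chi(y)$ be the largest loss obtainable from $y$ by prefixing a word with at most $\beta_jM/C$ copies of letter $j$, for every $j$. This map is nondecreasing, and $\chi(y)\ge y$.

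A one-label tree for $\chi$ becomes a tree with the same loss when each label is replaced by a maximizing word. Runs with at most $C$ labels then satisfy $Z_j\le\beta_j$ for all $j$. Thus Lemma B.1 applies to $\chi$ and $c$.

We show below that, for large $M$,
$$\chi^D(0)\ge y^*.\tag{16}$$
Lemma B.1, (15) and (16) give $\varepsilon\ge\varepsilon^*(\delta,C/D)$. Letting $C/D\uparrow\beta$ then proves necessity.

**Proof of (16).** Mark each orbit point $\chi_j^k(0)<y^*$ with colour $j$ and weight $\beta_j/\beta$. Marks of one colour are distinct, since a repeated point would be fixed and would equal $\chi_j^M(0)\ge y^*$. So the total weight is at most $M$, and each location carries weight at most one.

Put $Q=\lceil\sqrt M\rceil$. Cut $[0,y^*)$ into $DQ$ consecutive cells $[y,y')$, possibly empty, each of weight at most $M/(DQ)+1$. Group them into $D$ blocks of $Q$ consecutive cells.

Suppose a cell $[y,y')$ contains $n$ marks of colour $j$. By monotonicity, $n+1$ copies of letter $j$ carry any loss at least $y$ to a loss at least $y'$. Call $n+1$ the *price* of the cell for $j$. Every price is $O(\sqrt M)$. Here and below, constants depend only on the $\beta_j$, $C$ and $D$.

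Fix a block, and let $n_j>0$ be the sum of its prices for $j$. Then
$$\sum_j\frac{\beta_j}{\beta}n_j\le\frac MD+2Q.$$
Assign each cell of the block independently to a letter, choosing $j$ with probability proportional to $\beta_j/n_j$. By Cauchy–Schwarz, the expected total price charged to $j$ is
$$\frac{\beta_j}{\sum_k\beta_k/n_k}\le\frac{\beta_j\sum_k\beta_kn_k}{\beta^2}\le\frac{\beta_j}{\beta}\Big(\frac MD+2Q\Big).$$
Its variance is $O(M^{3/2})$. By Chebyshev's inequality and a union bound, some assignment charges every $j$ at most
$$\frac{\beta_jM}{\beta D}+O(M^{3/4}).$$
Since $C<\beta D$, this is at most $\beta_jM/C$ for large $M$.

Applying the assigned letters cell by cell shows that one application of $\chi$ crosses the block. There are $D$ blocks, which proves (16). ∎
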